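# From manifolds to arbitrary sets: solutions of Hoelder calm equations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what Hoelder calmness of a smooth equation between real Hilbert spaces says about its solution set, and find a sharp transition at the exponent $1/2$. For $C^{1,1}$ equations, calmness with an exponent $q>1/2$ implies ordinary calmness, and the solution set is locally a manifold. For $q=1/2$, every nonempty complete metric space is homeomorphic to the solution set of a quadratic equation which obeys a global error bound with an absolute constant. For zeros of nonnegative $C^{3,1}$ functions, the same transition occurs at $q=1/4$ and is realized by quartic polynomials. Compact subsets of $\mathbb R^n$ occur as solution sets of quadratic equations in $\ell_2$ with their metric raised to any power $\theta\in(0,1)$ if $q=1/2$, and with arbitrarily small distortion if $q<1/2$. In consequence, a polynomial on $\ell_2$ can satisfy the nonlocal descent condition for calmness and violate every Łojasiewicz gradient inequality at each of its minimizers.

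**Key words.** Hoelder calmness, error bounds, solution sets, quadratic equations, descent conditions, Łojasiewicz inequality.

**Mathematics Subject Classification.** 49J53, 90C31, 46G25, 58B05.

## 1 Introduction

Our standing assumption is that
$$X \text{ and } P \text{ are real Hilbert spaces.}\tag{1.1}$$
For a smooth function $g:X\to P$, we consider the solution mapping and the unperturbed solution set
$$S(p)=\{x\in X\mid g(x)=p\},\qquad Z=S(0).\tag{1.2}$$
Sets of minimizers are described by the *level set mapping*
$$S_f(p)=\{x\in X\mid f(x)\le p\},\qquad Z=S_f(0),\qquad\text{where } f:X\to[0,\infty).\tag{1.3}$$
Let $\bar x\in Z$ and $q>0$. By [8, Remark 3.1], these mappings are *calm* $[q]$ at $(0,\bar x)$ if and only if, with some $L>0$ and for all $x$ near $\bar x$,
$$\operatorname{dist}(x,Z)\le L\|g(x)\|^q\qquad\text{and}\qquad \operatorname{dist}(x,Z)\le Lf(x)^q,\quad\text{respectively.}\tag{1.4}$$

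Klatte, Kruger and Kummer [8] characterize calmness $[q]$, for every $q>0$ and in complete metric spaces, by descent conditions and by the convergence of iteration schemes. Their criteria for smooth data concern $q=1$, where calmness is very restrictive. For instance, a $C^1$ function with a calm level set mapping has a nonzero derivative or a local maximum at the reference point [8, Proposition 3.10]. They also show that a $C^\infty$ function need not admit any exponent [8, Example 2]. This suggests the following question.

*Which sets are solution sets of smooth equations that are calm $[q]$?*

We answer it, up to homeomorphism, for all $q\le 1/2$, and show that this range is exact.

* If $g\in C^{1,1}$ and $q>1/2$, then $S$ is calm $[1]$ and $Z$ is a manifold near $\bar x$ (Theorem 2.2).
* If $q=1/2$, then $Z$ can be homeomorphic to *any* nonempty complete metric space, even for quadratic $g$. The bound (1.4) can be arranged on all of $X$, with $L=40$ (Theorem 4.1).

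For nonnegative $f\in C^{3,1}$ the same holds with $1/4$ in place of $1/2$. So the minimizers of a quartic polynomial on $\ell_2$ with quartic growth may form a Cantor set, a Hilbert cube or a copy of the irrationals. Growth of any order less than four permits only manifolds.

Previous results on solution sets under (1.4) point towards regularity. In $\mathbb R^n$, Behling and Iusem [2] obtained a manifold for $q=1$. For minimizers with quadratic growth, the corresponding result is due to Rebjock and Boumal [12]; see Feehan [6] for analytic functions on Banach spaces. Theorem 2.2 extends statements of this kind down to the critical exponents. For $C^\infty$ equations in $\mathbb R^n$ and *any* $q>0$, a theorem of Thom [13] says that manifold points are dense in $Z$ near $\bar x$; see also [5]. This excludes Cantor sets, so infinite dimension is essential for Theorem 4.1.

The closest earlier work on the other side is that of Douady [4] and Pestov [10, 11]. Douady realized compact metric spaces as zero sets of analytic mappings between Banach spaces. Pestov extended this to complete metric spaces and also obtained realizations in Hilbert spaces. These results concern the zero set alone. In infinite dimensions, analyticity does not supply an error bound: even the linear mapping $x\mapsto(x_k/k)_k$ on $\ell_2$ violates (1.4) for all $q$. To our knowledge, it has not been asked whether arbitrary solution sets remain possible under a Hoelder error bound.

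Section 2 treats exponents above the critical ones. In Section 3 we construct a system of quadratic equations and prove the basic estimate for it. Section 4 contains the main theorem, its metric versions, and a consequence for the descent conditions of [8].

**Notation**

$B(x,r)$ is the closed ball of radius $r$ around $x$, and $t^+=\max\{t,0\}$. The class $C^{k,1}$ consists of the functions with locally Lipschitz $k$-th Fréchet derivative. A mapping is *quadratic* if it has the form $g(x)=g(0)+Ax+Q(x,x)$ with $A$ bounded linear and $Q$ bounded bilinear. Polynomials are always continuous. The symbols $\oplus$ and $\otimes$ denote Hilbert sums and Hilbert tensor products; in particular, $\|u\otimes v\|=\|u\|\,\|v\|$.

## 2 Calmness above the critical exponents

### 2.1 Approximate kernels

The next lemma serves for both (1.2) and (1.3). Its proof is an instance of the convergence principle [8, Lemma 2.4].

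**Lemma 2.1.** *Let $Z\subset X$ be closed, $\bar x\in Z$, $\gamma>1/2$ and $K,R>0$. For each $z\in Z\cap B(\bar x,R)$, let $A_z$ be a bounded linear operator from $X$ into a Hilbert space such that, for $\|h\|\le R$,*
$$\|A_zh\|\le K\|h\|^2\quad\text{if } z+h\in Z,\tag{2.1}$$
$$\operatorname{dist}(z+h,Z)\le K\,(\|A_zh\|+\|h\|^2)^\gamma .\tag{2.2}$$
*Then there is some $\sigma>0$ with the following properties.*

*(i) $\|A_zu\|\ge\sigma\|u\|$ for all such $z$ and all $u\perp\ker A_z$.*

*(ii) If $x$ is near $\bar x$, $z\in Z$ and $\|x-z\|\le2\operatorname{dist}(x,Z)$, then $\|A_z(x-z)\|\ge\frac\sigma4\|x-z\|$.*

*Proof.* (i) Let $\|u\|\le2$ and $\|A_zu\|\le s$, where $s>0$ is small, and put $t=s/(18K)$. By (2.2), there is some $v$ with $z+tv\in Z$ and
$$\|v-u\|\le 2K(ts+4t^2)^\gamma/t=Cs^{2\gamma-1},$$
where $C$ depends only on $K$ and $\gamma$. If $Cs^{2\gamma-1}\le1$ and $3t\le R$, then $\|v\|\le3$, and (2.1) gives $\|A_zv\|\le9Kt=s/2$.

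Choose $\sigma>0$ so small that these restrictions hold for $s\le\sigma$ and that $C\sum_{i\ge0}(2^{-i}\sigma)^{2\gamma-1}\le1/2$. Start from a unit vector $u_0$ with $\|A_zu_0\|\le\sigma$ and repeat the step with $s=2^{-i}\sigma$, $i=0,1,\dots$ The iterates stay in $B(u_0,1/2)$ and converge to an element of $\ker A_z$. This is impossible if $u_0\perp\ker A_z$.

(ii) Put $\delta=\|x-z\|\le2\|x-\bar x\|$ and write $x-z=h_0+h_1$ with $h_0\in\ker A_z$ and $h_1\perp\ker A_z$. By (2.2),
$$\delta/2\le\operatorname{dist}(x,Z)\le\|h_1\|+\operatorname{dist}(z+h_0,Z)\le\|h_1\|+K\delta^{2\gamma}.$$
Hence $\|h_1\|\ge\delta/4$ for small $\delta$, and (i) applies to $h_1$. □

### 2.2 Equations and level sets

**Theorem 2.2.** *Let $\bar x\in Z$.*

*(i) Suppose that $g\in C^{1,1}$ and that $S$ is calm $[q]$ at $(0,\bar x)$ for some $q>1/2$. Then $S$ is calm $[1]$ at $(0,\bar x)$, and $Z$ is a $C^1$ submanifold near $\bar x$.*

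*(ii) Suppose that $0\le f\in C^{3,1}$ and that $S_f$ is calm $[q]$ at $(0,\bar x)$ for some $q>1/4$. Then $S_f$ is calm $[1/2]$ at $(0,\bar x)$, and $Z$ is a $C^1$ submanifold near $\bar x$. Moreover, $\|\nabla f\|\ge cf^{1/2}$ near $\bar x$ for some $c>0$.*

*Proof.* We may assume $\bar x=0$. Below, $z\in Z$ and $h$ are small and $\kappa$ is a local constant.

(i) Put $A_z=Dg(z)$. Since $\|g(z+h)-A_zh\|\le\kappa\|h\|^2$, Lemma 2.1 applies with $\gamma=q$. For $x$ and $z$ as in its part (ii),
$$\|g(x)\|\ge\tfrac\sigma4\|x-z\|-\kappa\|x-z\|^2\ge\tfrac\sigma8\operatorname{dist}(x,Z).$$
So $S$ is calm $[1]$, with some rank $L$.

By Lemma 2.1(i), the range of $A=Dg(0)$ is closed. Let $\Pi$ and $\Pi_N$ be the orthogonal projections onto this range and onto $N=\ker A$. By the implicit function theorem, the set $\{x\mid\Pi g(x)=0\}$ is, near $0$, the graph of a $C^1$ function from $N$ to $N^\perp$. This set contains $Z$. It therefore suffices to find, for each small $\xi\in N$, some $z\in Z$ with $\Pi_Nz=\xi$ and $\|z\|\le3\|\xi\|$.

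Let $\xi$ be so small that calmness $[1]$ and $\|Dg-A\|\le1/(4L)$ hold on $B(0,4\|\xi\|)$. Put $z_0=0$. Given $z_i\in Z\cap B(0,3\|\xi\|)$ such that $h_i=\xi-\Pi_Nz_i$ has norm at most $\|\xi\|$, we have $Ah_i=0$ and so $\|g(z_i+h_i)\|\le\|h_i\|/(4L)$. Hence some $z_{i+1}\in Z$ satisfies $\|z_{i+1}-z_i-h_i\|\le\|h_i\|/2$. It follows that
$$\|h_{i+1}\|\le\tfrac12\|h_i\|,\qquad\|z_{i+1}-z_i\|\le\tfrac32\|h_i\|.$$
Thus the sequence stays in $B(0,3\|\xi\|)$ and converges to the required point.

(ii) At $z\in Z$ the gradient vanishes and the Hessian is positive semidefinite. Put $A_z=(\nabla^2f(z))^{1/2}$ and $C(h)=\frac16D^3f(z)(h,h,h)$. Then
$$\bigl|f(z+h)-\tfrac12\|A_zh\|^2-C(h)\bigr|\le\kappa\|h\|^4 .$$
From $f(z-h)\ge0$ we get $C(h)\le\frac12\|A_zh\|^2+\kappa\|h\|^4$. Therefore $f(z+h)\le\|A_zh\|^2+2\kappa\|h\|^4$, and (2.2) holds with $\gamma=2q$.

If $f(z+h)=0$, then $C(h)\le-\frac12\|A_zh\|^2+\kappa\|h\|^4$, and
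$$0\le f(z+2h)\le2\|A_zh\|^2+8C(h)+16\kappa\|h\|^4\le-2\|A_zh\|^2+24\kappa\|h\|^4 .$$
This gives (2.1). Take $x\notin Z$ and $z$ as in Lemma 2.1(ii), and put $h=x-z$. Then
$$f(x)\ge\tfrac12\|A_zh\|^2-\kappa\|h\|^3,\qquad\|\nabla f(x)\|\ge\|A_zh\|^2/\|h\|-\kappa\|h\|^2 .$$
Hence, near $0$ and with some $c'>0$, we have $f(x)\ge c'\operatorname{dist}(x,Z)^2$ and $\|\nabla f(x)\|\ge c'\operatorname{dist}(x,Z)$. The first inequality is calmness $[1/2]$. The second shows that the equation $\nabla f=0$ is calm $[1]$ and has the solution set $Z$ near $0$, so part (i) applies to it. Together with $f(x)\le\kappa\operatorname{dist}(x,Z)^2$, it also gives the gradient inequality. □

## 3 A system of quadratic equations

The unknown will be a sequence of blocks $x=(x_0,x_1,\dots)$. Block $x_k$ has to solve an eigenvector equation whose eigenvalue is built from all preceding blocks. This is possible only if those blocks are within a distance $r_k$ of the set we want to describe.

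### 3.1 The construction

For a Hilbert space $H$, let $\mathcal F(H)=\mathbb R\oplus H\oplus H^{\otimes2}\oplus\cdots$ be its full Fock space. We identify $H\otimes\mathcal F(H)$ with $H\oplus H^{\otimes2}\oplus\cdots$. Let $T:\mathcal F(H)\to H\otimes\mathcal F(H)$ delete the first component, so that $\|T\|\le1$. For $\|w\|\le1/2$, put
$$e(w)=(1,\ w,\ w\otimes w,\ \dots)\in\mathcal F(H).$$
These vectors are familiar from operator theory, cf. [3]. We only need
$$Te(w)=w\otimes e(w),\qquad1\le\|e(w)\|\le2,\qquad\|e(w)-e(w')\|\le4\|w-w'\|.\tag{3.1}$$
The last estimate follows from $\|w^{\otimes j}-w'^{\otimes j}\|\le j2^{1-j}\|w-w'\|$.

Let $M$ be a nonempty metric space, $X_0$ a Hilbert space, and $y_0:M\to X_0$ bounded and continuous. Fix numbers
$$0<a_k\le r_k,\qquad r_{k+1}\le r_k/2\qquad(k\ge1).\tag{3.2}$$
We define Hilbert spaces $X_k$ and continuous functions $y_k:M\to X_k$ by induction.

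**Step $k\ge1$.** Put $X^k=X_0\oplus\dots\oplus X_{k-1}$ and $y^k=(y_0,\dots,y_{k-1})$. Select continuous functions $\varphi_\alpha:M\to[0,\infty)$ and points $m_\alpha\in M$, indexed by a new set $I_k$, such that the sets $U_\alpha=\{m\mid\varphi_\alpha(m)>0\}$ form a locally finite cover of $M$ and
$$\|y^k(m)-c_\alpha\|\le r_k/2\quad\text{for } m\in U_\alpha,\qquad\text{where } c_\alpha=y^k(m_\alpha).\tag{3.3}$$
Particular selections are made in Section 4. Now put
$$X_k=\bigoplus_{\alpha\in I_k}\mathcal F(X^k),\qquad w_\alpha(m)=\frac{y^k(m)-c_\alpha}{r_k},$$
$$v_k(m)=\bigl(\varphi_\alpha(m)\,e(w_\alpha(m))\bigr)_{\alpha\in I_k},\qquad y_k(m)=a_k\frac{v_k(m)}{\|v_k(m)\|}.$$
The component $\alpha$ of $v_k(m)$ is understood to be zero outside $U_\alpha$. By (3.1) and local finiteness, $v_k$ is continuous and nowhere zero. So $y_k$ is continuous and $\|y_k(m)\|=a_k$.

**The equations.** Let $X=\bigoplus_{k\ge0}X_k$ and $y=(y_0,y_1,\dots):M\to X$. By (3.2),
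$$\Bigl(\sum_{k\ge j}\|y_k(m)\|^2\Bigr)^{1/2}\le2r_j\qquad(j\ge1,\ m\in M).\tag{3.4}$$
Hence $y$ is bounded and continuous. For $x\in X$, write $x^k=(x_0,\dots,x_{k-1})$ and $x_k=(x_{k,\alpha})_{\alpha\in I_k}$. Let $g(x)$ be the family of all components
$$g_{k,\alpha}(x)=(x^k-c_\alpha)\otimes x_{k,\alpha}-r_kTx_{k,\alpha},\qquad g_k(x)=\|x_k\|^2-a_k^2\qquad(k\ge1,\ \alpha\in I_k),\tag{3.5}$$
and let $P$ be the Hilbert sum of the spaces in which they lie.

The mapping $g:X\to P$ is well defined and quadratic. Indeed, its constant part is square summable, and its linear part has norm at most $\sup\|y\|+r_1$. Its bilinear part satisfies
$$\sum_{k,\alpha}\|x^k\otimes x'_{k,\alpha}\|^2+\sum_k\langle x_k,x_k'\rangle^2\le2\|x\|^2\|x'\|^2 .$$
By the first identity in (3.1), $g(y(m))=0$ for all $m\in M$.

### 3.2 The basic estimate

**Lemma 3.1.** *Let $x\in X$, $\rho=\|g(x)\|$ and $D_k=\operatorname{dist}(x^k,y^k(M))$. Then, for each $j\ge1$,*
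$$\operatorname{dist}(x,y(M))\le D_j+2\sqrt\rho+9r_j ,\tag{3.6}$$
*and*
$$\rho\le a_j^2/2\quad\Rightarrow\quad\operatorname{dist}(x,y(M))\le13\,r_j .\tag{3.7}$$
*In particular, $Z=g^{-1}(0)$ is the closure of $y(M)$.*

*Proof.* Put $t_k=\|x_k\|$ and $E_k=(D_k-r_k)^+$. Since $c_\alpha\in y^k(M)$ and $\|T\|\le1$, we have $\|g_{k,\alpha}(x)\|\ge E_k\|x_{k,\alpha}\|$. Summation gives
$$\sum_{k\ge1}E_k^2t_k^2+\sum_{k\ge1}(t_k^2-a_k^2)^2\le\rho^2 .\tag{3.8}$$

We first estimate the tail of $x$. Let
$$\tau^2=\sum_{i\ge j}t_i^2,\qquad\tau_k^2=\sum_{j\le i<k}t_i^2\quad(k\ge j).$$
By (3.4), $\|x^k-y^k(m)\|\ge\tau_k-2r_j$ for every $m$. Hence $\tau_k\le D_k+2r_j\le E_k+3r_j$, and $\tau_k^2\le2E_k^2+18r_j^2$. We also have
$$t_k^4\le2(t_k^2-a_k^2)^2+2a_k^4,\qquad 2\sum_{k\ge j}a_k^4\le3r_j^4 .$$
With (3.8), it follows that
$$\tau^4=2\sum_{k\ge j}\tau_k^2t_k^2+\sum_{k\ge j}t_k^4\le4\rho^2+36r_j^2\tau^2+3r_j^4 .$$
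Using $36r_j^2\tau^2\le\frac12\tau^4+648r_j^4$, we obtain $\tau^4\le8\rho^2+1302r_j^4$, so that $\tau\le2\sqrt\rho+7r_j$. Since $\operatorname{dist}(x,y(M))\le D_j+\tau+2r_j$ by (3.4), this proves (3.6).

Now let $\rho\le a_j^2/2$. By (3.8), $t_j^2\ge a_j^2-\rho$, so $t_j\ge a_j/2$. Again by (3.8), $E_j\le\rho/t_j\le a_j$. Thus $D_j\le2r_j$ and $2\sqrt\rho\le2r_j$, and (3.6) gives (3.7).

If $\rho=0$, then (3.7) applies to every $j$, which proves the last assertion. □

**Comments:** The constants depend neither on $M$ nor on the multiplicities of the covers. This is what admits spaces of infinite dimension in the next section.

It is also essential that block $k$ is multiplied by *all* preceding blocks in (3.5). Equations for the single blocks would control $\sum t_k^4$, whereas the distance involves $\sum t_k^2$. The mixed products supply the remaining terms of $(\sum t_k^2)^2$.

## 4 Solution sets at the critical exponents

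### 4.1 Topological types

**Theorem 4.1.** *For a nonempty topological space $M$, the following statements are equivalent.*

*(i) $M$ is completely metrizable.*

*(ii) There are Hilbert spaces $X,P$ and a quadratic mapping $g:X\to P$ such that $M$ is homeomorphic to $Z=g^{-1}(0)$ and*
$$\operatorname{dist}(x,Z)\le40\,\|g(x)\|^{1/2}\qquad\forall x\in X.\tag{4.1}$$

*(iii) There are a Hilbert space $X$ and a polynomial $f:X\to[0,\infty)$ of degree four such that $M$ is homeomorphic to $Z=f^{-1}(0)$ and*
$$\operatorname{dist}(x,Z)\le40\,f(x)^{1/4}\qquad\forall x\in X.\tag{4.2}$$

*If $M$ is also separable, one can take $X=P=\ell_2$.*

*Proof.* Both (ii) and (iii) imply (i), since $Z$ is closed in $X$. Suppose (i) and fix a complete metric $d$ on $M$. We apply Section 3 with $X_0=\{0\}$ and $a_k=r_k=2^{-k}$.

In step $k$, each point $m$ has an open neighborhood of diameter at most $2^{-k}$ on which $\|y^k(\cdot)-y^k(m)\|\le r_k/2$. Let $(\varphi_\alpha)$ be a locally finite partition of unity subordinate to this cover. Let $m_\alpha$ be a point whose chosen neighborhood contains $U_\alpha$. Then (3.3) holds, and $\operatorname{diam}U_\alpha\le2^{-k}$ for $\alpha\in I_k$.

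*The mapping $y$ is a homeomorphism onto $Z$.* Suppose that $y(m_i)\to x$. For each $k\ge1$ we have $\|x_k\|=a_k$, so $x_{k,\alpha}\ne0$ for some $\alpha\in I_k$. Then $m_i\in U_\alpha$ for all large $i$. Hence $(m_i)$ is a Cauchy sequence, and its limit $m$ satisfies $y(m)=x$. The same argument shows that $y(m)=y(m')$ implies $d(m,m')\le2^{-k}$ for all $k$. Thus $y$ is injective, has a closed range and a continuous inverse. By Lemma 3.1, $y(M)=Z$.

*The error bound.* Let $\rho=\|g(x)\|>0$. If $\rho\le1/8$, take the largest $j$ with $\rho\le r_j^2/2$. Then $\rho>r_j^2/8$, so $r_j<3\sqrt\rho$, and (3.7) gives $\operatorname{dist}(x,Z)\le39\sqrt\rho$. If $\rho>1/8$, use (3.6) with $j=1$. Here $D_1=0$ and $r_1<\sqrt{2\rho}$, so $\operatorname{dist}(x,Z)\le15\sqrt\rho$.

This proves (ii), and $f=\|g\|^2$ satisfies (iii). For separable $M$, the sets $I_k$ can be taken countable. Then $X$ and $P$ are separable and of infinite dimension. □

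**Remark 4.2.** Neither the exponents nor the degrees can be improved. By Theorem 2.2, no exponent above $1/2$ in (4.1), or above $1/4$ in (4.2), is possible near a point where $M$ is not a manifold. Further, the zero set of an affine mapping, or of a nonnegative polynomial of degree less than four, is an affine subspace.

### 4.2 Metric types

For subsets of $\mathbb R^n$, the construction also allows control of distances. The choice of scales in part (i) below follows Assouad's embedding theorem [1].

**Theorem 4.3.** *Let $M\subset\mathbb R^n$ be nonempty and compact.*

*(i) Let $0<\theta<1$. There is a quadratic mapping $g:\ell_2\to\ell_2$ such that $S$ is calm $[1/2]$ at $(0,z)$ for all $z\in Z$, and some bijection $y:M\to Z$ satisfies, with constants $c_1,c_2>0$,*
$$c_1\|m-m'\|^\theta\le\|y(m)-y(m')\|\le c_2\|m-m'\|^\theta\qquad\forall m,m'\in M.$$

*(ii) Let $\varepsilon>0$. There is a quadratic mapping $g:\mathbb R^n\oplus\ell_2\to\ell_2$ such that $Z$ is the graph of a function $M\to\ell_2$ with Lipschitz rank at most $\varepsilon$, and $S$ is calm $[q]$ at $(0,z)$ for all $z\in Z$ and all $q<1/2$.*

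*Proof.* In step $k$, given some $\delta_k>0$, let $\{m_\alpha\}$ be a maximal subset of $M$ with mutual distances greater than $\delta_k$. Put
$$\varphi_\alpha(m)=(2-\|m-m_\alpha\|/\delta_k)^+ .$$
At each point of $M$, some $\varphi_\alpha$ is at least $1$, and at most $5^n$ of them are positive. Let $\Lambda_k$ be the smallest Lipschitz rank of $y^k$, and suppose that
$$4\delta_k\Lambda_k\le r_k .\tag{4.3}$$
Then (3.3) holds, and $w_\alpha$ has rank at most $1/(4\delta_k)$. By (3.1), each component of $v_k$ has rank at most $4/\delta_k$. So $v_k$ has rank at most $C/\delta_k$, where $C=4(2\cdot5^n)^{1/2}$. Since $\|v_k\|\ge1$ and the projection onto the unit ball is non-expansive,
$$y_k\ \text{ has Lipschitz rank at most }\ Ca_k/\delta_k .\tag{4.4}$$
In both cases below, $Z=y(M)$ by compactness, and the spaces are separable.

(i) We may assume $\operatorname{diam}M\le1$. Choose $\lambda>0$ with $\lambda^\theta\le1/2$ and $\lambda^{1-\theta}\le1/(8C)$. Put
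$$X_0=\{0\},\qquad\delta_k=\lambda^k\ \ (k\ge0),\qquad a_k=r_k=\delta_k^\theta .$$
If (4.3) holds for the preceding steps, then (4.4) gives
$$\Lambda_k\le C\sum_{1\le i<k}\delta_i^{\theta-1}\le2C\delta_{k-1}^{\theta-1}.$$
Hence $4\delta_k\Lambda_k\le8C\lambda^{1-\theta}r_k\le r_k$, and (4.3) holds for all $k$.

Let $t=\|m-m'\|>0$. If $\delta_k<t\le\delta_{k-1}$, then (3.4) yields
$$\|y(m)-y(m')\|\le\Lambda_kt+4r_k\le(2C+4)\,t^\theta .$$
For the lower bound, take the least $k\ge1$ with $4\delta_k\le t$. No $U_\alpha$ with $\alpha\in I_k$ contains both points, so $y_k(m)\perp y_k(m')$. Since $t<4\delta_{k-1}$,
$$\|y(m)-y(m')\|\ge a_k\ge(\lambda t/4)^\theta .$$

Finally, let $0<\rho=\|g(x)\|\le a_1^2/2$, and take the largest $j$ with $\rho\le a_j^2/2$. Then $\rho>\lambda^{2\theta}r_j^2/2$, and (3.7) gives calmness $[1/2]$.

(ii) We may assume $\varepsilon\le1$. Put
$$X_0=\mathbb R^n,\quad y_0(m)=m,\quad r_k=2^{-k},\quad\delta_k=r_k/8,\quad a_k=\frac{\varepsilon r_k}{16Ck}.$$
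As long as (4.3) holds, $y_k$ has rank at most $\varepsilon/(2k)$ by (4.4). Since $\sum_k(2k)^{-2}<1$, induction gives $\Lambda_k\le2$ and (4.3) for all $k$. It also shows that $(y_1,y_2,\dots)$ has rank at most $\varepsilon$.

With $\rho$ and $j$ as in (i), and for any $q<1/2$, we have $\rho>a_{j+1}^2/2\ge c\,r_j^{1/q}$, where $c>0$ does not depend on $j$. So (3.7) gives calmness $[q]$. □

**Comments:** In (i), the Hausdorff dimension of $Z$ is that of $M$ divided by $\theta$. Hence every nonnegative real number is the dimension of the solution set of some quadratic equation in $\ell_2$ which is calm $[1/2]$. We do not know whether (ii) remains true for $q=1/2$.

### 4.3 Local and nonlocal descent

For $f\ge0$, $q>0$ and $f(x)>0$, consider the nonlocal and the local slope of $f^q$,
$$s_1^q(x)=\sup_{x'\ne x}\frac{f(x)^q-f(x')^q}{\|x-x'\|},\qquad s_0^q(x)=\limsup_{x'\to x}\frac{f(x)^q-f(x')^q}{\|x-x'\|}.$$
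By [8, Corollary 4.3], $S_f$ is calm $[q]$ at $(0,\bar x)$ exactly when $s_1^q$ stays away from zero near $\bar x$. For smooth $f$ we have $s_0^q=qf^{q-1}\|\nabla f\|$, so the same condition on $s_0^q$ is the Łojasiewicz gradient inequality.

In [8, Section 4.3], the two conditions are separated for $q=1$ by a function with a discontinuous derivative. For nonnegative $f\in C^{3,1}$ and $1/4<q\le1/2$, they coincide by Theorem 2.2(ii). At $q=1/4$, the nonlocal condition does not imply the local one with any exponent.

**Corollary 4.4.** *There is a nonnegative quartic polynomial $f$ on $\ell_2$, with $Z\ne\emptyset$, such that $s_1^{1/4}(x)\ge1/40$ for all $x\notin Z$, while*
$$\liminf_{x\to z,\ f(x)>0}s_0^q(x)=0\qquad\forall z\in Z,\ \ \forall q>0.\tag{4.5}$$

*Proof.* Apply Theorem 4.1 to the Cantor set. The bound for $s_1^{1/4}$ follows from (4.2) by taking $x'\in Z$.

If (4.5) fails, then $\|\nabla f\|\ge cf^{1-q}$ near some $z\in Z$, with $c>0$. We may assume that $f\le1$ there, and hence also that $q<1$. We now use the retraction argument of Łojasiewicz [9]. Along a nonconstant solution of $\dot x=-\nabla f(x)$ in this neighborhood,
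$$-\frac{d}{dt}f(x(t))^q\ge qc\,\|\dot x(t)\|,\qquad\frac{d}{dt}f(x(t))\le-c^2f(x(t))^{2-2q}.$$
By the first inequality, the length of the trajectory after time $t$ is at most $f(x(t))^q/(qc)$. So trajectories starting in a small ball $B$ around $z$ stay in the neighborhood and converge. By the second, $f(x(t))\to0$ uniformly with respect to the initial point in $B$.

The flow therefore converges uniformly to a continuous mapping $B\to Z$ which fixes $Z\cap B$. Since $B$ is connected and $Z$ is totally disconnected, this mapping is constant. Then $z$ is isolated in $Z$, a contradiction. □

Analytic functions on Hilbert spaces without a gradient inequality are well known, cf. [7]. The point of Corollary 4.4 is that the failure persists for a polynomial with a global error bound, and at every minimizer.
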